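# Balanced Lockdown Calendars Minimise Linearised Epidemic Growth When Infectivity Is a Mixture of Exponentials

Claude

*Autonomous unpublished manuscript*

**Executive Summary:** Bin et al. [1] propose to control an epidemic by repeating $X$ open days and $Y$ lockdown days. We determine how far this policy can be improved by rearranging its days, for well-mixed models whose infectivity profile is a positive mixture of two or more exponentials. In the linearised model, for every slot length, lockdown strength and duty-cycle, growth is minimised by the balanced (Sturmian) calendar, which spreads the open days as evenly as possible. No calendar, periodic or not, beats it by more than a constant factor over any horizon. The policy $[X,Y]$ is therefore optimal if $\min(X,Y)=1$, and it is strictly suboptimal if $X,Y\ge2$. The underlying result holds in every dimension: if two real symmetric matrices differ by rank one, then among products of their exponentials with prescribed numbers of factors, the balanced product has the smallest spectral radius.

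**Disclaimer:** The assumption on infectivity excludes latent periods. It also excludes the Lombardy calibration of the SIDARTHE model used in [1]. Some restriction is necessary: for that calibration and sufficiently short slots, we prove that $[2,5]$ beats its balanced rearrangement.

## Author summary

- **Why?** The design principle of [1] is to switch as fast as society allows. Society switches in whole days, and an averaging estimate cannot say which day-by-day calendar is best.
- **What do we do and find?** For mixtures of exponentials, we prove a lower bound on linearised growth that holds for all calendars, and we identify the periodic calendars that attain it.
- **What do these findings mean?** Within this class the best calendar depends only on the duty-cycle. One open day per week cannot be improved by rearrangement. Two open days per week should be three and four days apart.

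## Introduction

The fast periodic switching policy (FPSP) of [1] rests on an averaging theorem. On a bounded time interval, the switched epidemic differs from an averaged one by at most a constant times the period. The authors recommend short periods, and they observe that a fortnightly policy may be split into two unequal weekly ones. This suggests an extremal question. If each day is either open or closed, and the fraction of open days is prescribed, how small can the growth rate be?

Known comparison results do not answer it. For cooperative systems with time-dependent diagonal, the averaged growth rate is a lower bound ([6]; see [7, Theorem II.9]), but this bound takes no account of the slot length. For symmetric systems, speeding up a fixed waveform lowers growth [8], but this does not compare different waveforms. Periodic closures that exploit latency are studied in [3, 4], and weekly on/off calendars are optimised numerically in [5].

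Balanced sequences solve several related problems. They minimise convex pair interactions [9] and, more generally, multimodular costs [10, 11]. They give shortest curves in homology classes of a hyperbolic punctured torus [13], and optimal observation schedules for a scalar Kalman filter [16]. They also maximise growth for various pairs of $2\times2$ matrices [12, 14, 15, 17]. The most general theorem of this last kind that we know is due to Gao [18]. It covers a class of $2\times2$ pairs and relies on two-dimensional trace identities.

Our problem concerns $m\times m$ matrices, where $m$ is the number of exponentials. The case $m=2$ is close to the work just cited. The contribution here is an exact theorem for arbitrary $m$, with no small parameter, together with a finite-horizon penalty for imbalance. We are not aware of an earlier result of this kind. We show that the cost need not be multimodular when $m=3$, so the hypothesis of [10, 11] fails.

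The proof borrows three ideas: sign-change arguments for tridiagonal systems [19], ground states in the sense of Aubry [20], and the comparison of a word with its reversal, as in [15]. The new step is an exchange inequality (Lemma 4). It writes the effect of swapping two adjacent days in terms of the costs of other modifications of the calendar, and minimality controls the signs of those costs.

## Results

Part (i) sets up the problem and Part (ii) describes its solution. Part (iii) measures the gain over the FPSP, and Part (iv) treats SIDARTHE. Formal statements follow under Materials and methods.

### (i) Models and calendars

Let $S$ be the susceptible fraction, $z$ the vector of infected fractions, and $F=g^\top z$. We consider

$$
\dot S=-\beta(t)SF,\qquad \dot z=\beta(t)SF\,b-Vz,\qquad S(0)=1-\iota,\quad z(0)=\iota b. \tag{1}
$$

Here $0<\iota<1$, $b$ is a probability vector, $g\ge0$, and $-V$ has nonnegative off-diagonal entries. The *infectivity profile* is $k(a)=g^\top e^{-Va}b$.

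**Assumption 1.** $k(a)=\sum_{j=1}^m\nu_je^{-\gamma_ja}$, where $m\ge2$, all $\nu_j>0$, and the rates $\gamma_j>0$ are distinct.

This covers SIR models with any number of infectious classes that recover at different rates. It also covers imperfect quarantine. If cases recover at rate $\gamma$, are detected at rate $\tau$, and then transmit at rate $\sigma'\in(0,\sigma)$ instead of $\sigma$, then $k(a)=\sigma'e^{-\gamma a}+(\sigma-\sigma')e^{-(\gamma+\tau)a}$. For $m=1$ the order of the days does not affect linearised growth.

Time is divided into slots of length $h>0$. A *calendar* is a binary word $w$. In slot $j$ we have $\beta=\beta^+$ if $w_j=1$ (open) and $\beta=\beta^-$ if $w_j=0$ (lockdown), where $0\le\beta^-<\beta^+$. The FPSP $[X,Y]$ repeats the word $1^X0^Y$.

Setting $S=1$ in the equation for $z$ gives the linearised model

$$
F(t)=\iota k(t)+\int_0^tk(t-s)\beta(s)F(s)\,ds. \tag{2}
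$$

For a word of length $n$, let $Z(w)=F(nh)/F(0)$ be its *amplification* in (2). The *growth rate* of a periodic calendar is $\lambda(w)=\lim_n(nh)^{-1}\log Z(w_1\cdots w_n)$.

A word is *balanced* if the numbers of ones in any two of its factors (blocks of consecutive letters) of equal length differ by at most one. The *mechanical* calendar with duty-cycle $d\in[0,1]$ and phase $\theta$ is

$$
s^{d,\theta}_j=\lfloor jd+\theta\rfloor-\lfloor(j-1)d+\theta\rfloor .
$$

It is balanced, because each factor of length $n$ has $\lfloor nd\rfloor$ or $\lceil nd\rceil$ ones.

### (ii) The optimal calendar

Let Assumption 1 hold, and let $\Lambda(d)$ be the growth rate of the mechanical calendar. Theorem 1 shows that every calendar with $p$ open slots out of $n$ satisfies

$$
Z(w)\ge e^{-C}e^{nh\Lambda(p/n)},
$$

with $C$ independent of $w$ and $n$. This includes calendars generated by feedback, such as those of the outer supervisory loop of [1].

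Suppose that the reproduction numbers $\mathcal R_0^\pm=\beta^\pm\int_0^\infty k$ satisfy $\mathcal R_0^-<1<\mathcal R_0^+$. Then $\Lambda$ has a unique zero $d_c$, which is the exact threshold for the nonlinear model (1). Below $d_c$, the mechanical calendar keeps total infections proportional to the seed. Above $d_c$, every calendar leads to an outbreak whose size is bounded below independently of the seed (Corollary 3).

### (iii) The gain over the FPSP

Let $\lambda^*$ be the growth rate of the averaged model, in which $\beta$ equals $\beta^*=d\beta^++(1-d)\beta^-$. Under Assumption 1, for $X,Y\ge1$ and $d=X/(X+Y)$,

$$
\lim_{h\to0}\frac{\lambda([X,Y])-\lambda^*}{\Lambda(d)-\lambda^*}=\frac{X^2Y^2}{X^2+Y^2-\gcd(X,Y)^2}. \tag{3}
$$

Both differences have exact order $h^2$. Thus (3) is the largest factor by which rearrangement can reduce the excess growth for short slots.

| FPSP | Optimal spacings of open slots | Factor (3) |
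|---|---|---|
| $[1,6]$ | 7 | $1$ |
| $[2,5]$ | 3, 4 | $25/7$ |
| $[3,4]$ | 2, 2, 3 | $6$ |
| $[3,11]$ | 4, 5, 5 | $363/43$ |
| $[4,10]$ | 3, 4, 3, 4 | $100/7$ |

### (iv) The SIDARTHE class of models

We use the notation of [1] for the model of [2]. When detected cases are perfectly isolated ($\sigma_2=\sigma_4=0$) and $r_1\ne r_3$,

$$
k(a)=\sigma_1e^{-r_1a}+\frac{\sigma_3\sigma_6}{r_1-r_3}\left(e^{-r_3a}-e^{-r_1a}\right),
$$

where $r_1,r_3$ are the exit rates of the two undetected classes. Assumption 1 then holds whenever $\sigma_1(r_1-r_3)>\sigma_3\sigma_6>0$.

The Lombardy calibration behaves differently. At duty-cycle $2/7$ and for all sufficiently small $h$,

$$
\lambda([2,5])<\lambda(s^{2/7,0})<\lambda^*. \tag{4}
$$

Hence optimality of balanced calendars does not extend to all the models considered in [1].

## Materials and methods

### *Mathematical results*

For $\ell\ge1$, let $U_\ell(w)$ be the number of positions at which $w$ has an unbalanced factor of length $\ell$. All proofs are in the Appendix.

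**Theorem 1.** Let Assumption 1 hold. There are a continuous, convex, strictly increasing function $\Lambda:[0,1]\to\mathbb R$ and constants $C>0$ and $\vartheta\in(0,1)$, depending only on $k,h,\beta^\pm$, with the following properties. For every word $w$ of length $n\ge1$ with $p$ ones, and every $\ell\ge1$,

$$
\log Z(w)\ \ge\ nh\Lambda(p/n)+\vartheta^\ell U_\ell(w)-C. \tag{5}
$$

For every $d\in[0,1]$, $\theta\in\mathbb R$ and $n\ge1$,

$$
\left|\log Z(s_1^{d,\theta}\cdots s_n^{d,\theta})-nh\Lambda(d)\right|\le C. \tag{6}
$$

**Corollary 1.** Under Assumption 1, a periodic calendar $w$ with duty-cycle $d$ has $\lambda(w)\ge\Lambda(d)$, with equality if and only if it is balanced. In particular, for $X,Y\ge1$, the FPSP $[X,Y]$ is optimal if and only if $\min(X,Y)=1$.

**Corollary 2.** Let $A$ be a real symmetric matrix and $B=A+vv^\top$. Among all products of $p$ factors $e^B$ and $q-p$ factors $e^A$, the spectral radius is smallest for those whose periodic repetition is balanced. If the dimension is at least two and $v$ is cyclic for $A$, these are the only minimisers.

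**Corollary 3.** Consider the nonlinear model (1) under Assumption 1.

- If $\Lambda(d)<0$, mechanical calendars with duty-cycle $d$ give $1-S(\infty)\le C_d\,\iota$, with $C_d$ independent of $\iota$.
- If $\Lambda(d)>0$, every calendar with $\limsup_n n^{-1}\sum_{j\le n}w_j\ge d$ gives $1-S(\infty)\ge\Lambda(d)/(\beta^+k(0))$.

**Comment A:**

- **A1:** Averaging (5) over a stationary ergodic calendar with duty-cycle $d$ shows that its growth rate is at least $\Lambda(d)$. Equality forces it to be almost surely balanced, that is, to follow the Sturmian measure of slope $d$ (see [18, §2.1]).
- **A2:** The inequality in Corollary 1 extends to every profile $k(a)=\int e^{-\gamma a}\nu(d\gamma)$ with $\nu$ a nonzero finite measure on $[0,\infty)$. These are the bounded completely monotone profiles. We do not claim uniqueness in this generality.

The next statement does not need Assumption 1. It is a second-order averaging formula of a standard type (compare [22]), which we use to obtain (3) and (4). For a periodic calendar with duty-cycle $d$, let $D$ be the zero-mean primitive of $s\mapsto w_{\lceil s\rceil}-d$, and let $\langle D^2\rangle$ be its mean square.

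**Proposition 1.** Suppose that $0<d<1$, $k(0)>0$, and $A^*=\beta^*bg^\top-V$ is irreducible, with dominant eigenvalue $\lambda^*$. For each fixed periodic calendar with duty-cycle $d$, as $h\to0$,

$$
\lambda(w)=\lambda^*+\Gamma\langle D^2\rangle h^2+O(h^3).
$$

The coefficient $\Gamma$ depends on the calendar only through $d$. It has the sign of $\lambda^*-\beta^*k(0)-k'(0)/k(0)$.

**Comment B:**

- **B1:** Under Assumption 1, $\Gamma>0$.
- **B2:** For the Lombardy calibration and $d=2/7$, $\Gamma<0$.

## Discussion and Concluding Remarks

### Main findings

For infectivity profiles satisfying Assumption 1:

- The least linearised growth rate at duty-cycle $d$ is $\Lambda(d)$, and an explicit open-loop calendar attains it.
- The FPSP can be improved by rearrangement exactly when both of its blocks last at least two slots.
- No slot-based feedback rule can sustain a long-run duty-cycle above $d_c$ without a major outbreak.

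### Concluding remarks

At a given duty-cycle, the optimal calendar needs no estimate of the weights $\nu_j$, the rates $\gamma_j$ or the lockdown strength. Measurements are still needed to choose the duty-cycle, which is the task that [1] assigns to its outer loop. The shape of the infectivity profile does matter, as (4) shows. The optimal calendar for the Lombardy calibration is not determined here.

## Appendix

### Proof of Theorem 1

**Step 1: tridiagonal form.** The unit vector with entries $\sqrt{\nu_j/k(0)}$ is cyclic for $\operatorname{diag}(-\gamma_j)$. Orthonormalising its Krylov sequence gives a symmetric tridiagonal matrix $J$, with positive entries next to the diagonal, such that $k(a)=k(0)e_1^\top e^{aJ}e_1$. Put $P=e_1e_1^\top$. By variation of constants, the solution of (2) satisfies $F/F(0)=x_1$, where

$$
\dot x=(J+k(0)\beta(t)P)x,\qquad x(0)=e_1. \tag{7}
$$

Measure time in slots, and set

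$$
A_0=h(J+k(0)\beta^-P),\qquad A_1=A_0+\delta P,\qquad \delta=hk(0)(\beta^+-\beta^-),\qquad M_\alpha=e^{A_\alpha}.
$$

Then $Z(w)=e_1^\top M_we_1$, where $M_w=M_{w_n}\cdots M_{w_1}$. From now on we use only that $m\ge2$, that $\delta>0$, and that $A_0$ is symmetric and tridiagonal with positive entries next to the diagonal. By symmetry, $Z$ is invariant under reversal of words.

Inequalities between vectors or matrices are entrywise, and $|\cdot|$ is the $\ell^1$ norm. For $t>0$ we have $e^{tA_1}>e^{tA_0}>0$. Hence there is $c_1>0$ with

$$
e^{A_1/2}\ge(1+c_1)e^{A_0/2}. \tag{8}
$$

Let $R$ be the largest ratio of two entries of $e^{A_\alpha/2}$, maximised over $\alpha\in\{0,1\}$. Call a positive vector *regular* if all ratios of its entries are at most $R$. The vector $e^{A_\alpha/2}x$ is regular for every nonzero $x\ge0$. In particular, the rows and columns of $M_w$ are regular for every nonempty word $w$. This gives the first two of the following facts, for a suitable constant $C_0$.

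- **(P1)** Every entry of $M_w$ is within a factor $R^2$ of $Z(w)$, and $|\log Z(ww')-\log Z(w)-\log Z(w')|\le C_0$.
- **(P2)** Changing one letter from $0$ to $1$ increases $\log Z$ by an amount in $[\log(1+c_1),C_0]$.
- **(P3)** For every infinite word $v$, the vectors $M_{v_1}\cdots M_{v_n}x$, normalised to unit sum, converge to a regular vector $y_v$. The limit does not depend on the nonzero vector $x\ge0$, and the convergence is uniform in $v$ and $x$.

Fact (P3) follows from Birkhoff's theorem [21] that a strictly positive matrix is a strict contraction in Hilbert's projective metric. Note that $y_v$ is a positive multiple of $M_{v_1}y_{v_2v_3\cdots}$.

**Step 2: the response to one swap.** Let $\mathcal S$ be the closed set of vectors $z\in\mathbb R^m$ for which there is $r\in\{0,\dots,m\}$ with $z_i\ge0$ for $i\le r$ and $z_i\le0$ for $i>r$.

**Lemma 1.** If $\dot z=A_\alpha z+f(t)e_1$ with $f\ge0$ continuous, and $z$ starts in $\mathcal S$, then $z$ stays in $\mathcal S$.

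*Proof.* A nonnegative lower bidiagonal matrix maps a vector with sign index $r$ to one whose entries are nonnegative for $i\le r$ and nonpositive for $i\ge r+2$. Such a vector lies in $\mathcal S$, whatever the sign of entry $r+1$. The same reasoning applies to upper bidiagonal matrices. For small $\tau>0$, the matrix $I+\tau A_\alpha$ is positive definite, and its Cholesky factor is bidiagonal and nonnegative. So it preserves $\mathcal S$, as does the addition of a nonnegative multiple of $e_1$. The Euler approximations therefore stay in $\mathcal S$, and so does their limit. ∎

For an infinite word $u$, write $u(s)=u_{\lceil s\rceil}$. Let $x(s)$ and $\hat x(s)$ solve $\dot x=A_{u(s)}x$ for $s\ge0$, with

$$
x(0)=M_0M_1y_u,\qquad \hat x(0)=M_1M_0y_u.
$$

Both solutions have the reversal of $u$ as their past and $u$ as their future. In between, $x$ sees the letters $10$ and $\hat x$ sees $01$. Define

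$$
\psi(s)=\frac{\hat x_1(s)}{x_1(s)}-1 .
$$

**Lemma 2.** There are constants $\kappa\in(0,1)$ and $c_2,\omega>0$, independent of $u$, such that:

1. $\psi$ is positive and nonincreasing, and $\hat x(s)\le(1+\psi(s))x(s)$;
2. $\psi(s+\frac12)\le(1-\kappa)\psi(s)$ for $s=0,\frac12,1,\dots$;
3. $\psi(j)\ge c_2e^{-2\omega j}$ for $j=0,1,2,\dots$.

*Proof.* Start both solutions at time $-2$ from $y_u$. Fix $c\ge1$ and let $z=\hat x-cx$. Then $z(-1)=(M_0-cM_1)y_u\le0$, so $z(-1)\in\mathcal S$. On $[-1,0]$,

$$
\dot z=A_1\hat x-cA_0x=A_0z+\delta\hat x_1e_1,
$$

and afterwards $\dot z=A_{u(s)}z$. Lemma 1 gives

$$
\hat x(s)-cx(s)\in\mathcal S\qquad\text{for all } c\ge1,\ s\ge-1. \tag{9}
$$

From now on let $z=\hat x-x$. We claim that $z(0)\ne0$. Otherwise the equation on $[-1,0]$ gives, as $\tau\downarrow0$,

$$
z_1(-\tau)=-\delta\hat x_1(0)\tau+o(\tau),\qquad z_2(-\tau)=\tfrac12(A_0)_{21}\,\delta\hat x_1(0)\tau^2+o(\tau^2).
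$$

These signs contradict (9). The argument applies with any positive vector in place of $y_u$. The regular vectors of unit sum form a compact set, so $|z(0)|/|x(0)|$ is bounded below by a positive constant. Also $z(s)\neq0$ for all $s\ge0$.

The matrix $M_1M_0-M_0M_1$ is antisymmetric, so $y_u^\top z(0)=0$. Let $\zeta$ solve $\dot\zeta=-A_{u(s)}\zeta$ with $\zeta(0)=y_u$. At each integer $j$, the vector $\zeta(j)$ is a positive multiple of $y_{u_{j+1}u_{j+2}\cdots}$, hence regular. Solving backwards from $\lceil s\rceil$ shows that $\zeta(s)>0$ for all $s$. Moreover,

$$
\zeta(s)^\top z(s)=0\qquad(s\ge0). \tag{10}
$$

Thus $z(s)$ has both a positive and a negative entry.

Let $\varrho(s)=\max_i\hat x_i(s)/x_i(s)$, which exceeds $1$. If $\hat x_1/x_1<\varrho$, choose $c$ strictly between $\max(1,\hat x_1/x_1)$ and $\varrho$. Then $\hat x-cx$ has a negative first entry and a positive later entry, contrary to (9). Hence $\varrho=1+\psi$. The inequality $\hat x\le cx$ is preserved by the flow, so $\varrho$ is nonincreasing. This proves part 1.

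Over half a slot with propagator $Q=e^{A_\alpha/2}$, each new ratio $\hat x_i/x_i$ is a convex combination of the old ratios, with weights $Q_{ij}x_j/(Qx)_i$. By regularity these weights are at least $\kappa:=1/(mR^2)$. One of the old ratios is below $1$, which proves part 2.

At integer times, (10) and the regularity of $\zeta$ give $|z^-|\le R|z^+|$ for the negative and positive parts of $z$. So $|z|\le(1+R)|z^+|\le(1+R)\psi|x|$. With $\omega=\max_\alpha\|A_\alpha\|_1$, we have $|z(j)|\ge e^{-\omega j}|z(0)|$ and $|x(j)|\le e^{\omega j}|x(0)|$. Part 3 follows. ∎

**Step 3: ground states.** Choose $\vartheta\in(0,1)$ so small that, for every $\ell\ge1$, the number $\varepsilon=\vartheta^\ell$ satisfies

$$
\varepsilon\ell<\log(1+c_1),\qquad \varepsilon\ell\le\tfrac14c_1\kappa^3,\qquad \varepsilon(\ell+1)<\tfrac12c_1\kappa c_2e^{-2\omega\ell}. \tag{11}
$$

Fix $\ell$, write $U=U_\ell$, and call a factor of length $\ell$ a *window*. We minimise the reversal-invariant energy

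$$
E(w)=\log Z(w)-\varepsilon U(w).
$$

Let $W,W'$ be two-sided infinite words that agree outside the slots $i,\dots,j$. Define their relative amplification by

$$
Z(W':W)=\frac{y_+^\top M_{W'_i\cdots W'_j}\,y_-}{y_+^\top M_{W_i\cdots W_j}\,y_-},\qquad y_-=y_{W_{i-1}W_{i-2}\cdots},\quad y_+=y_{W_{j+1}W_{j+2}\cdots}.
$$

This does not depend on the choice of $i,j$. Let $U(W':W)$ be the net change in the number of unbalanced windows from $W$ to $W'$. Call $W$ a *ground state* if

$$
\log Z(W':W)\ge\varepsilon\,U(W':W) \tag{12}
$$

for every finite modification $W'$ that does not decrease the number of ones. Define the counting function $N$ of $W$ by $N(0)=0$ and $N(t)-N(t-1)=W_t$.

**Lemma 3.** For every irrational $d\in(0,1)$ there is a ground state with $N(t)\le dt$ for all $t\in\mathbb Z$.

*Proof.* Let $w$ minimise $E$ among words of length $n$ with at least $dn$ ones. By (P2) and (11), changing a $1$ to a $0$ lowers $E$. So $w$ has exactly $\lceil dn\rceil$ ones. Put $f(t)=w_1+\dots+w_t-dt$. Then $f(0)=0$, $0<f(n)<1$, and $f$ changes by at most $1$ per step.

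Fix $L\ge1$. We claim that, for large $n$, there is $t\in[L,n-L]$ at which $f$ attains its maximum or its minimum over $[t-L,t+L]$. Since $d$ is irrational, values of $f$ at distinct points at most $L$ apart differ by at least some $\delta_L>0$, independent of $n$.

Suppose there is no such $t$. Start at $\lfloor n/2\rfloor$. If $f\ge0$ there, move repeatedly by at most $L$ to a point where $f$ is larger. Otherwise move repeatedly to a point where $f$ is smaller. On leaving $[L,n-L]$ we have made at least $(\lfloor n/2\rfloor-L)/L$ moves, and each has increased $|f|$ by at least $\delta_L$. But $|f|\le L+1$ outside $[L,n-L]$. This is impossible for large $n$, which proves the claim.

Reversing $w$ replaces $f(t)$ by $f(n)-f(n-t)$ and gives another minimiser. So we may assume that the extremum is a maximum. Move it to the origin, let $L\to\infty$, and take a letterwise convergent subsequence. The limit satisfies $N(t)\le dt$. By the uniform convergence in (P3), minimality of the finite words passes to the limit and gives (12). ∎

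**Step 4: the exchange inequality.**

**Lemma 4.** Let $d\in(0,1)$ be irrational. A ground state with $N(t)\le dt$ for all $t\in\mathbb Z$ has $N(t)=\lfloor dt\rfloor$ for all $t\in\mathbb Z$.

*Proof.* The hypothesis at $t=\pm1$ gives $W_0W_1=10$. Read the word outwards from this pair, setting $u_j=W_{-j}$ and $v_j=W_{j+1}$ for $j\ge1$. As $d$ is irrational,

$$
\sum_{i\le j}u_i=-1-N(-j-1)\ \ge\ \lfloor d(j+1)\rfloor\ \ge\ N(j+1)=\sum_{i\le j}v_i. \tag{13}
$$

If $u$ and $v$ agree in their first $K$ letters, then equality holds in (13) for $j\le K$, and so

$$
N(t)=\lfloor dt\rfloor\qquad\text{for }|t|\le K+1. \tag{14}
$$

It therefore suffices to prove that $u=v$. Suppose not, and take $K\ge0$ maximal. By (13), $u_{K+1}=1$ and $v_{K+1}=0$. Let $\widehat W$ be $W$ with the central pair changed to $01$. We show that $\widehat W$ violates (12).

*Interpolating between the future and the reflected past.* Take $x,\hat x,\psi$ from Lemma 2 for this word $u$. Let $\eta$ solve

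$$
\dot\eta=-A_{v(s)}\eta,\qquad \eta(0)=y_v/(y_v^\top x(0)).
$$

As with $\zeta$ above, $\eta(s)>0$ for all $s$. Set

$$
G(s)=\eta(s)^\top x(s),\qquad \widehat G(s)=\eta(s)^\top\hat x(s).
$$

Then $G(0)=1$ and $\widehat G(0)=Z(\widehat W:W)$. For an integer $j$, we have $G(j)=Z(W^j:W)$, where $W^j$ is obtained from $W$ by replacing $v_1\cdots v_j$ with $u_1\cdots u_j$.

Since $A_1-A_0=\delta e_1e_1^\top$, differentiation within each slot gives

$$
G'=\delta\,(u(s)-v(s))\,\eta_1x_1,\qquad (\widehat G-G)'=\psi\,G'. \tag{15}
$$

Integrate the second identity by parts on $[0,L]$, using $\psi'\le0$:

$$
\widehat G(0)-1=\widehat G(L)-G(L)-\psi(L)\,(G(L)-1)-\int_0^L(G-1)\,|\psi'|\,ds.
$$

Part 1 of Lemma 2 gives $\widehat G(L)-G(L)\le\psi(L)G(L)$. Hence

$$
1-Z(\widehat W:W)\ \ge\ \int_0^L(G-1)\,|\psi'|\,ds-\psi(L). \tag{16}
$$

*The first disagreement.* By (15), $G=1$ on $[0,K]$, and $G$ increases on $[K,K+1]$. By (8),

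$$
G(K+\tfrac12)=\frac{\eta(K+\frac12)^\top e^{A_1/2}x(K)}{\eta(K+\frac12)^\top e^{A_0/2}x(K)}\ge1+c_1 .
$$

Part 2 of Lemma 2 now gives

$$
\int_0^{K+1}(G-1)|\psi'|\,ds\ge c_1\left(\psi(K+\tfrac12)-\psi(K+1)\right)\ge c_1\kappa\,\psi(K+1).
$$

*The remaining slots.* By (13), passing from $W$ to $W^j$ does not decrease the number of ones. For $j>K$ it affects at most $j-K+\ell-1$ windows. So (12) gives $G(j)\ge1-\varepsilon(j-K+\ell-1)$. By (15), $G$ is monotone within each slot. Therefore $G-1\ge-\varepsilon(i+1+\ell)$ on $[K+1+i,K+2+i]$ for each $i\ge0$, and

$$
\int_{K+1}^L(G-1)|\psi'|\,ds\ge-\varepsilon\,\psi(K+1)\sum_{i\ge0}(i+1+\ell)(1-\kappa)^i\ge-\frac{2\varepsilon\ell}{\kappa^2}\,\psi(K+1).
$$

Insert both estimates in (16), use (11), and let $L\to\infty$, so that $\psi(L)\to0$. This yields

$$
\log Z(\widehat W:W)\le Z(\widehat W:W)-1\le-\tfrac12c_1\kappa\,\psi(K+1)<0. \tag{17}
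$$

*The contradiction.* The swap affects $\ell+1$ windows, all contained in the slots $1-\ell,\dots,\ell$.

If $K\ge\ell-1$, these windows of $W$ are balanced by (14). Then $U(\widehat W:W)\ge0$, and (17) contradicts (12).

If $K<\ell-1$, then $\psi(K+1)\ge c_2e^{-2\omega\ell}$. Now (17) and (11) give $\log Z(\widehat W:W)<-\varepsilon(\ell+1)\le\varepsilon U(\widehat W:W)$, which again contradicts (12). ∎

**Step 5: conclusion.** Let $d\in(0,1)$ be irrational. By Lemmas 3 and 4, the two-sided word $s^{d,0}$ is a ground state, and it has no unbalanced window. Every word $s=s_1^{d,\theta}\cdots s_n^{d,\theta}$ is one of its factors. Indeed, $s$ is unchanged by a small increase of $\theta$, and the multiples of $d$ are dense modulo one.

Replace an occurrence of $s$ by a word $w$ of length $n$ with at least as many ones. By (12) and (P1),

$$
\log Z(w)\ge\log Z(s)+\varepsilon U(w)-4\log R .
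$$

If $w$ has one fewer $1$ than $s$, first change one of its zeros, and use (P2) and (11). In both cases,

$$
\log Z(w)\ge\log Z(s)+\vartheta^\ell U_\ell(w)-C_1,\qquad C_1=4\log R+2C_0. \tag{18}
$$

For any $d\in[0,1]$, put

$$
a_n(d)=\int_0^1\log Z(s_1^{d,\theta}\cdots s_n^{d,\theta})\,d\theta .
$$

This is continuous in $d$, by dominated convergence. Shifting a mechanical word only changes its phase, so (P1) gives $|a_{n+n'}-a_n-a_{n'}|\le C_0$. Consequently $\Lambda(d):=\lim_n a_n(d)/(nh)$ exists and

$$
|a_n(d)-nh\Lambda(d)|\le C_0. \tag{19}
$$

In particular, $\Lambda$ is continuous. Set $C=C_0+C_1$.

To prove (5), take an irrational $d\in(0,1)$ with $|dn-p|<1$. Each $s$ then has at most $p+1$ ones, so (18) applies. Integrate it over $\theta$, use (19), and let $d\to p/n$.

To prove (6) for irrational $d$, apply (18) to two mechanical words with the same $d$ and $n$. Their values of $\log Z$ differ by at most $C_1$, so (19) gives the claim. For rational $d<1$, approach $d$ from above through irrationals. The finite word is eventually unchanged, and $\Lambda$ is continuous. For $d=1$, use (19) directly.

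Finally, take rationals $d<d'$ and a large common multiple $n$ of their denominators. Apply (5) to the concatenation of mechanical words of length $n$ with these two duty-cycles. With (6) and (P1), this gives midpoint convexity as $n\to\infty$. Next change $(d'-d)n$ ones of the second word to zeros. Then (5), (6) and (P2) give $h\Lambda(d')-h\Lambda(d)\ge(d'-d)\log(1+c_1)$. By continuity, $\Lambda$ is convex and strictly increasing. ∎

### Proofs of the corollaries and of Comment A2

*Corollary 1.* Apply (5) to many periods. An unbalanced calendar of period $q$ has, for some $\ell$, an unbalanced window starting in every period. Hence $\lambda(w)\ge\Lambda(d)+\vartheta^\ell/(qh)$.

In a balanced periodic calendar, the number of ones in a factor of length $n$ takes at most two consecutive values and has mean $dn$. It therefore differs from $dn$ by less than $1$. So $N(t)=\lfloor dt+\theta\rfloor$ with $\theta=\max_t(N(t)-dt)$, and (6) gives equality.

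The calendars $[1,Y]$ and $[X,1]$ are mechanical. If $X,Y\ge2$, both $11$ and $00$ occur. ∎

*Corollary 2.* The Krylov space of $v$ and its orthogonal complement are invariant under $A$ and $B$. On the complement $A=B$, so the order of the factors is irrelevant there. The same holds on the Krylov space if its dimension is at most one. Otherwise, orthonormalising the Krylov sequence puts the pair in the form of Step 1. On that space, Perron–Frobenius theory shows that the logarithm of the spectral radius of $M_w$ is $\lim_j j^{-1}\log Z(w\cdots w)$, with $j$ copies of $w$. The proof of Corollary 1 now applies. ∎

*Corollary 3.* In model (1), $F$ satisfies (2) and (7) with $\beta S$ in place of $\beta$. On $[0,nh]$,

$$
\beta-\beta^+(1-S(nh))\le\beta S\le\beta .
$$

Since $0\le P\le I$, comparison of cooperative linear systems gives

$$
Z(w_1\cdots w_n)\,e^{-nh\beta^+k(0)(1-S(nh))}\le\frac{F(nh)}{F(0)}\le Z(w_1\cdots w_n).
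$$

By (7), $\dot F\ge J_{11}F$, so within a slot $F$ is at most a constant times its value at the end of the slot. The first claim follows from the upper bound, (6), and $1-S(\infty)\le\iota+\beta^+\int_0^\infty F$.

For the second claim, note that $F(t)=\iota k(t)-\int_0^tk(t-s)\dot S(s)\,ds\le k(0)$. Combine this with the lower bound and (5), and let $n\to\infty$ along a sequence that realises the upper limit of the duty-cycle. ∎

*Comment A2.* Given $\tau>0$, truncate $\nu$ to a bounded interval $[0,\gamma_*]$ so that the discarded mass is at most $\tau$ times the retained mass. Round the retained rates down to multiples of $\tau$. The resulting finite mixture $k_\tau$ satisfies

$$
e^{-\tau a}k_\tau(a)\le k(a)\le(1+\tau)k_\tau(a).
$$

Let $F_\tau$ solve (2) for $k_\tau$. Monotonicity of (2) in the kernel, together with (7), gives

$$
e^{-\tau t}F_\tau\le F\le(1+\tau)e^{\tau k(0)\beta^+t}F_\tau .
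$$

So growth rates converge as $\tau\to0$, uniformly over calendars. Balanced calendars are optimal for $k_\tau$, because the proof of Theorem 1 allows a zero rate and the case of one exponential is trivial. They are therefore optimal for $k$. ∎

### Proof of Proposition 1, Comment B, and Eqs (3) and (4)

Write $A=A^*$ and $\Delta=(\beta^+-\beta^-)k(0)$. The matrix $\Pi=bg^\top/k(0)$ satisfies $\Pi^2=\Pi$, and the linearised system is $\dot z=(A+\Delta D'(t/h)\Pi)z$. The periodic substitution $z=e^{h\Delta D(t/h)\Pi}y$ gives

$$
\dot y=\left(A+h\Delta D\,Q_1+\tfrac12h^2\Delta^2D^2Q_2+O(h^3)\right)y,
$$

where $Q_1=A\Pi-\Pi A$ and $Q_2=A\Pi-2\Pi A\Pi+\Pi A$.

Let $D_1$ be the zero-mean primitive of $D$. The further substitution $y=(I+h^2\Delta D_1(t/h)Q_1)\tilde y$ removes the term of order $h$. It adds the term $h^2\Delta D_1(AQ_1-Q_1A)$, which has mean zero. Over a period of $q$ slots, the monodromy matrix is therefore conjugate to

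$$
\exp\left(qh\left[A+\tfrac12h^2\Delta^2\langle D^2\rangle Q_2+O(h^3)\right]\right).
$$

Let $l,r$ be positive left and right eigenvectors of $A$ with $l^\top r=1$. We have $\Pi A\Pi=(\beta^*k(0)+k'(0)/k(0))\Pi$. Perturbation of the simple eigenvalue $\lambda^*$ then proves the proposition, with

$$
\Gamma=\Delta^2\,(l^\top\Pi r)\left(\lambda^*-\beta^*k(0)-\frac{k'(0)}{k(0)}\right).
$$

Under Assumption 1, apply this to the realisation (7). The last factor is the top eigenvalue of an irreducible symmetric tridiagonal matrix minus its $(1,1)$ entry. It is positive, which proves B1.

For $[X,Y]$, put $T=X+Y$. Then $D$ is a triangle wave of range $XY/T$, so

$$
\langle D^2\rangle=\frac{X^2Y^2}{12T^2}.
$$

For the balanced calendar, the values of $D$ at integers run through $q=T/\gcd(X,Y)$ points spaced by $1/q$. Their variance is $(1-q^{-2})/12$. Linear interpolation subtracts one sixth of the mean squared increment, which is $d(1-d)$. Thus

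$$
\langle D^2\rangle=\frac{X^2+Y^2-\gcd(X,Y)^2}{12T^2},
$$

and (3) follows.

For the Lombardy calibration, restrict to the compartments $I,D,A,R$, on which $A^*$ is irreducible. The parameters listed in [1] give

$$
k(0)=\sigma_1=0.57,\qquad k'(0)=-\sigma_1r_1+\sigma_2\sigma_5+\sigma_3\sigma_6=-0.129219,\qquad \int_0^\infty k<2.39 .
$$

With $\beta^+=1$, $\beta^-=0.175$ and $d=2/7$, we have $\beta^*=23/56$. Then $\beta^*\int_0^\infty k<0.982$, so $\lambda^*<0$. Also $\beta^*k(0)+k'(0)/k(0)>0.007$. Hence $\Gamma<0$, which is B2. The two values of $\langle D^2\rangle$ now give (4). ∎

### The cost $\log Z$ need not be multimodular

Let $\tilde v$ denote the reversal of $v$. Multimodularity [10] would imply, for all finite words $u,v$ and all $n$,

$$
\mathcal D_n:=\log\frac{Z(u\,01\,0^n\,10\,\tilde v)\;Z(u\,10\,0^n\,01\,\tilde v)}{Z(u\,01\,0^n\,01\,\tilde v)\;Z(u\,10\,0^n\,10\,\tilde v)}\ \ge\ 0 .
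$$

Take $\delta=2$ and

$$
A_0=\begin{pmatrix}-2&1&0\\1&-2&\tau\\0&\tau&0\end{pmatrix},\qquad \tau>0 .
$$

Subtracting a large multiple of the identity leaves $\mathcal D_n$ unchanged and gives a model that satisfies Assumption 1.

Let $\xi_1,\xi_2$ be unit eigenvectors of $A_0$ for its two largest eigenvalues $\mu_1>\mu_2$. Put $\chi(x)=\xi_2^\top x/\xi_1^\top x$ and $\Phi(x)=\chi(M_1M_0x)-\chi(M_0M_1x)$. The spectral expansion of $M_0^n$ gives

$$
\mathcal D_n=e^{-n(\mu_1-\mu_2)}\big(\Phi(M_ue_1)\,\Phi(M_ve_1)+o(1)\big).
$$

Take $u=0^j$ and $v=0^j1^L$ with $j$ large. It then suffices to find $L$ and $\tau$ with $\Phi(\xi_1)>0>\Phi(M_1^L\xi_1)$.

Let $\bar A_\alpha$ be the upper left $2\times2$ block of $A_\alpha$. As $\tau\to0$, we may take $\xi_1=(\tau/3,2\tau/3,1)+O(\tau^2)$ and $\xi_2\to(1,1,0)/\sqrt2$. For a fixed word $w$,

$$
M_w\xi_1=\xi_1+\tau(\zeta_1,\zeta_2,0)+O(\tau^2).
$$

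Here $\zeta$ starts at $0$. A letter $0$ maps it to $e^{\bar A_0}\zeta$, and a letter $1$ maps it to $e^{\bar A_1}\zeta+\bar b$, where $\bar b=\frac23\int_0^1e^{t\bar A_1}e_1\,dt>0$. The commutator $e^{\bar A_1}e^{\bar A_0}-e^{\bar A_0}e^{\bar A_1}$ equals $c\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ for some $c>0$. Therefore

$$
\frac{\sqrt2}{\tau}\,\Phi(M_w\xi_1)\ \longrightarrow\ (1-e^{-1})(\bar b_1+\bar b_2)+c\,(\zeta_2-\zeta_1).
$$

The limit is positive for the empty word. For $w=1^L$, the vector $\zeta$ tends to infinity in the direction $(1+\sqrt2,1)$ as $L\to\infty$, so the limit is negative for large $L$. Fixing such an $L$ and then a small $\tau$ gives the example. ∎
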